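# Nonparametric estimation of hitting-time correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two continuous Gaussian martingales are observed only through the times at which they first hit constant boundaries and, for two-sided boundaries, the sides they hit. We ask whether their time-varying correlation $\rho$ can be recovered. If the variances are bounded above and away from zero, the law of these observations determines any measurable $\rho$. If the covariance matrix is uniformly elliptic and $\beta$-Hölder with $0<\beta<1$, we estimate $\rho(t)$ at a fixed $t>0$ from nearly simultaneous hits and prove a feasible central limit theorem. For $\rho_0>0$ and $n$ independent pairs, the minimax rate under the constraint $\rho(t)\ge\rho_0$, or $|\rho(t)|\ge\rho_0$ for two-sided boundaries, is
$$n^{-\beta/(2\beta+d)},\qquad d=1+\frac{\pi}{2\arccos(-\rho_0)}.$$
Thus the optimal exponent depends on the size of the correlation. For $\rho_0\le0$ we give upper and lower bounds which do not match.

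**Keywords and phrases:** hitting time, inverse problem, correlation, Hill estimator, Brownian motion in a wedge, minimax rate.

## 1. Introduction

The subject of this paper is the dependence between two first hitting times (FHT). For one continuous martingale with a deterministic variance function, the law of the FHT of a constant boundary determines that function explicitly. This inverse first-hitting time (IFHT) problem is solved in Overbeck and Schmidt (2005) and Potiron (2023), and extended to other processes in Vrins and Brigo (2026). Kikuchi, Li and Potiron call the solution the hitting-time variance and estimate it nonparametrically. We ask about the off-diagonal entry of the covariance matrix. *Do the hitting times of two martingales determine their correlation at each instant, and how accurately can it be estimated?* We are not aware of an earlier treatment of this question.

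In credit risk, correlated FHT describe joint defaults. Zhou (2001) and Overbeck and Schmidt (2005) relate joint default probabilities to a single correlation parameter. In financial statistics, Rogers and Zhou (2008) estimate a constant correlation from opening, closing and extreme prices. Potiron and Mykland (2017) estimate quadratic covariation from prices sampled at hitting times, with boundaries that shrink asymptotically. Here the boundaries stay fixed, and the unknown is a function.

For constant coefficients the direct problem is classical. A linear map reduces it to Brownian motion in a wedge of angle $\arccos(-\rho)$, whose exit exponent goes back to Spitzer (1958). Series for the joint density of the one-sided FHT are given by Iyengar (1985), Metzler (2010) and Sacerdote, Tamborrino and Zucca (2016). For coefficients measurable in time, Kozlov and Nazarov (2014) bound the Green function near the vertex. Kozlov and Rossmann (2014) give vertex expansions for variable coefficients. Our Lemma 2 is an expansion of that kind. We prove it because we need a uniform remainder and a leading coefficient bounded away from zero.

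Our contribution has three parts.

(a) We prove identification with no regularity assumption on the correlation (Theorem 1).

(b) For Hölder, uniformly elliptic coefficients, we show that both one-sided hits fall in $(t,t+h]$ with probability of order $h^{d(\rho(t))}$, where
$$d(x)=1+\frac{\pi}{2\arccos(-x)},\qquad -1<x<1.\tag{1}$$
An analogue holds for two-sided boundaries (Theorem 2). We can then estimate $\rho(t)$ with the tail index estimator of Hill (1975), without estimating the variances or knowing the boundaries (Theorem 3). Once Theorem 2 is available, the analysis of the estimator follows Hall (1982). Ledford and Tawn (1996) similarly measure extremal dependence by a tail index.

(c) This estimator discards all but a vanishing fraction of the sample. Nevertheless, it is rate optimal when $\rho(t)\ge\rho_0>0$, or $|\rho(t)|\ge\rho_0>0$ for two-sided boundaries (Theorem 4). This is the main result. It rests on a bound for the information in the full data (Proposition 1).

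Section 2 describes the model, Section 3 the estimators and Section 4 the results. Section 5 discusses their use and limits, and Section 6 concludes. Proofs are in the supplementary Section 7.

## 2. Set-up: bivariate IFHT problem

Let $W$ be a standard planar Brownian motion with filtration $(\mathcal F_s)$. For a deterministic measurable function $a$ we set
$$X_s=\int_0^s a(u)^{1/2}dW_u,\qquad a=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},\qquad |\rho|\le1.$$
We write $v_j(s)=\int_0^s\sigma_j^2$ and $v_{12}(s)=\int_0^s\rho\sigma_1\sigma_2$. Given boundaries $g=(g_1,g_2)\in(0,\infty)^2$, we consider two cases:
$$T_j=\inf\{s:X^j_s\ge g_j\}\quad\text{(one-sided)},\qquad T_j=\inf\{s:|X^j_s|\ge g_j\}\quad\text{(two-sided)}.$$
Kikuchi, Li and Potiron use the first for their theory and the second for price changes.

The exit sides are $S_j=X^j_{T_j}/g_j$. The product $S_1S_2$ takes values in $\mathcal E=\{1\}$ in the one-sided case and in $\mathcal E=\{-1,1\}$ in the two-sided case. We put $\tau=T_1\wedge T_2$ and denote the law of $(T_1,T_2,S_1,S_2)$ by $P_a$. The data are $n$ independent draws from $P_a$.

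## 3. Estimation

Fix $t>0$. Define $R=T_1\vee T_2-t$ if $\tau>t$, and $R=\infty$ otherwise. Thus $R\le h$ means that both hits occur in $(t,t+h]$. Let $(R_i,E_i)$ be the value of $(R,S_1S_2)$ for the $i$th pair. For $\varepsilon\in\mathcal E$ we set
$$N_\varepsilon(h)=\sum_{i=1}^n\mathbf 1_{\{R_i\le h,\,E_i=\varepsilon\}},\qquad \widehat\xi_\varepsilon(h)=\frac1{N_\varepsilon(h)}\sum_{i=1}^n\log\Big(\frac h{R_i}\Big)\mathbf 1_{\{R_i\le h,\,E_i=\varepsilon\}},$$
with $0/0=0$.

The statistic $\widehat\xi_\varepsilon(h)$ estimates $1/d(\varepsilon\rho(t))$. To invert this relation, let
$$\psi(u)=-\cos\frac{\pi u}{2(1-u)}\ \text{ for }0\le u\le\tfrac23,\qquad \psi(u)=1\ \text{ for }u>\tfrac23 .$$
The function $\psi$ is Lipschitz and satisfies $\psi(1/d(x))=x$. The estimator of hitting-time correlation is
$$\widehat\rho_\varepsilon(h)=\varepsilon\,\psi\big(\widehat\xi_\varepsilon(h)\big).$$

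The best bandwidth depends on the unknown $\rho(t)$, so we select it from the data. Given the smoothness $\beta$, let $\widehat h$ be the smallest $h\in\{1,\frac12,\frac14,\dots\}$ such that
$$\max_{\varepsilon\in\mathcal E}N_\varepsilon(h)\ge h^{-2\beta}.\tag{2}$$
Let $\widehat\varepsilon$ attain this maximum at $\widehat h$, and set $\widehat\rho=\widehat\rho_{\widehat\varepsilon}(\widehat h)$. If no such $h$ exists, set $\widehat\rho=0$.

## 4. Theory

Each result covers both kinds of boundary. We begin with identification.

**Assumption 1.** The functions $\sigma_1,\sigma_2$ are bounded above and away from zero.

**Theorem 1.** *Among functions $a$ satisfying Assumption 1, the law $P_a$ determines $a$ almost everywhere. It determines $\rho$ almost everywhere even when $g$ is unknown.*

The correlation in Theorem 1 may be discontinuous and may equal $\pm1$. For rates we need more.

**Assumption 2.** For some $0<\beta<1$ and $L>1$, we have $a\in\mathcal A(\beta,L)$. This means that all eigenvalues of $a(s)$ lie in $[1/L,L]$ and that $\|a(s)-a(u)\|\le L|s-u|^\beta$ for all $s,u\ge0$.

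The next result explains the estimator. The variances, the boundaries and the past of the correlation affect the constant in the leading term, but not its exponent.

**Theorem 2.** *Suppose that Assumption 2 holds, and let $\varepsilon\in\mathcal E$ and $d=d(\varepsilon\rho(t))$. There are $C=C(\beta,L,g,t)$ and $c_\varepsilon=c_\varepsilon(a,g,t)\in[1/C,C]$ such that*
$$\big|\mathbb P(R\le h,\ S_1S_2=\varepsilon)-c_\varepsilon h^{d}\big|\le Ch^{d+\beta}\qquad\text{for }0<h\le1.$$

The function $d$ is decreasing, with $d(0)=2$ and $d(1-)=3/2$. The smallest available exponent is therefore $d(\rho^*)$, where
$$\rho^*=\rho(t)\ \text{ (one-sided)},\qquad \rho^*=|\rho(t)|\ \text{ (two-sided)}.$$
For the central limit theorem (CLT), define $\Sigma(x)=\theta(1+2\theta/\pi)\sin\theta$ with $\theta=\arccos(-x)$.

**Theorem 3.** *Suppose that Assumption 2 holds.*

*(i) Let $\varepsilon\in\mathcal E$ and $d=d(\varepsilon\rho(t))$. If $h=h_n$ is deterministic, $nh^d\to\infty$ and $nh^{d+2\beta}\to0$, then*
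$$\sqrt{N_\varepsilon(h)}\,\big(\widehat\rho_\varepsilon(h)-\rho(t)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\Sigma(\varepsilon\rho(t))^2\big),$$
*and we have the feasible CLT*
$$\frac{\sqrt{N_\varepsilon(h)}}{\Sigma(\varepsilon\widehat\rho_\varepsilon(h))}\big(\widehat\rho_\varepsilon(h)-\rho(t)\big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*(ii) There is $C=C(\beta,L,g,t)$ such that for all $n$,*
$$\mathbb E\big(\widehat\rho-\rho(t)\big)^2\le Cn^{-2\beta/(2\beta+d(\rho^*))}.$$

We turn to optimality. The tail index lower bound of Hall and Welsh (1984) does not settle it, because we observe more than the $R_i$. Comparing the laws of the paths does not help either, since different correlations make them mutually singular. The following proposition measures the information in the hitting times themselves.

Take $\rho_0\in(-1,1)$ in the one-sided case and $\rho_0\in[0,1)$ in the two-sided case. Let $a_0$ and $a_1$ have unit variances and correlations $\rho_0$ and $\rho_0+b(s)$ respectively.

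**Proposition 1.** *There are $c,C>0$, depending only on $\rho_0,g,t$, with the following property. If $0<h\le c$, $b\in C_c^\infty(t-h,t+h)$, $\int b=0$ and $\|b\|_\infty\le c$, then the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P_{a_0}\|P_{a_1})\le C\|b\|_\infty^2\Psi(h),\qquad \Psi(h)=\begin{cases}h^{d(\rho_0)},&\rho_0>0,\\ h^2\log(1/h),&\rho_0=0,\\ h^2,&\rho_0<0.\end{cases}$$

We define the minimax risk by
$$\mathcal R_n=\inf_{\widetilde\rho}\ \sup_{a\in\mathcal A(\beta,L):\ \rho^*\ge\rho_0}\mathbb E\big(\widetilde\rho-\rho(t)\big)^2,$$
where the infimum runs over all estimators based on the full sample.

**Theorem 4.** *Let $0<\beta<1$ and $L>1/(1-|\rho_0|)$. There are $c,C>0$ such that the following holds for large $n$. If $\rho_0>0$, then*
$$c\,n^{-2\beta/(2\beta+d(\rho_0))}\le\mathcal R_n\le C\,n^{-2\beta/(2\beta+d(\rho_0))},$$
*and $\widehat\rho$ attains this rate. If $\rho_0\le0$, the same upper bound holds. The lower bound is then $c(n\log n)^{-\beta/(\beta+1)}$ for $\rho_0=0$, and $cn^{-\beta/(\beta+1)}$ for $\rho_0<0$. All lower bounds remain valid when it is known that $\sigma_1=\sigma_2=1$.*

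## 5. Discussion

The rate $n^{-\beta/(2\beta+d)}$ is the usual rate for smoothing in dimension $d$. For $\rho_0>0$ this dimension lies strictly between $3/2$ and $2$. For instance, $\beta=\rho_0=1/2$ gives $d=7/4$ and the rate $n^{-2/11}$. By Theorem 4, neither knowledge of the variances nor use of the full likelihood improves this exponent.

The rule (2) adapts to the correlation, but it requires $\beta$. The CLT concerns deterministic, undersmoothed bandwidths, and is not asserted for $\widehat h$. The statistic $\widehat\rho_\varepsilon(h)$ can still be computed if observation stops at time $t+h$. With more than two martingales, Theorems 1–3 apply to each pair.

Two gaps remain. At $\rho_0=0$ our bounds differ by a logarithmic factor. For one-sided boundaries and $\rho_0<0$ they differ by a power of $n$, and we do not determine the optimal rate. We do not treat drifts, random coefficients or $\beta\ge1$.

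## 6. Conclusion

Under Assumption 1, hitting times identify the whole covariance function of a Gaussian martingale. Under Assumption 2, the instantaneous correlation can be read from the frequency of nearly simultaneous hits. When $\rho^*\ge\rho_0>0$, these hits alone give the minimax rate, and the correlation enters its exponent through (1).

## References

Dawson, D. A. and Gärtner, J. (1987). Large deviations from the McKean–Vlasov limit for weakly interacting diffusions. *Stochastics* **20** 247–308.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Fabes, E. B., Garofalo, N. and Salsa, S. (1986). A backward Harnack inequality and Fatou theorem for nonnegative solutions of parabolic equations. *Illinois J. Math.* **30** 536–565.

Hall, P. (1982). On some simple estimates of an exponent of regular variation. *J. Roy. Statist. Soc. B* **44** 37–42.

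Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.

Iyengar, S. (1985). Hitting lines with two-dimensional Brownian motion. *SIAM J. Appl. Math.* **45** 983–989.

Kikuchi, J. K., Li, C. Y. and Potiron, Y. Nonparametric estimation of hitting-time variance. Manuscript.

Kozlov, V. and Nazarov, A. (2014). The Dirichlet problem for non-divergence parabolic equations with discontinuous in time coefficients in a wedge. *Math. Nachr.* **287**. arXiv:1112.3031.

Kozlov, V. and Rossmann, J. (2014). Asymptotics of solutions of second order parabolic equations near conical points and edges. *Bound. Value Probl.* **2014**.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* **83** 169–187.

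Metzler, A. (2010). On the first passage problem for correlated Brownian motion. *Statist. Probab. Lett.* **80** 277–284.

Overbeck, L. and Schmidt, W. (2005). Modeling default dependence with threshold models. *J. Derivatives* **12**(4) 10–19.

Potiron, Y. (2023). First passage time and inverse problem for continuous local martingales. Working paper.

Potiron, Y. and Mykland, P. A. (2017). Estimation of integrated quadratic covariation with endogenous sampling times. *J. Econometrics* **197** 20–41.

Rogers, L. C. G. and Zhou, F. (2008). Estimating correlation from high, low, opening and closing prices. *Ann. Appl. Probab.* **18** 813–823.

Sacerdote, L., Tamborrino, M. and Zucca, C. (2016). First passage times of two-dimensional correlated processes: analytical results for the Wiener process and a numerical method for diffusion processes. *J. Comput. Appl. Math.* **296** 275–292.

Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* **87** 187–197.

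Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vrins, F. and Brigo, D. (2026). Exact calibration of structural models via time-change. arXiv:2609.12666.

Zhou, C. (2001). An analysis of default correlations and multiple defaults. *Rev. Financ. Stud.* **14** 555–576.

## 7. Supplement: Proofs

Throughout, $c$ and $C$ are positive constants which may change between lines.

### 7.1. Identification

*Proof of Theorem 1.* The variable $v_j(T_j)$ has the law of a Brownian FHT, whose distribution function is strictly increasing. Hence the law of $T_j$ determines $v_j$. This is the univariate result.

For $\lambda>0$, consider the bounded martingale $M_s=\exp(\lambda X^1_{s\wedge T_1}-\lambda^2v_1(s\wedge T_1)/2)$. By Itô's formula, $M_s\big(X^2_{s\wedge\tau}-\lambda v_{12}(s\wedge\tau)\big)$ is a martingale. Therefore
$$\mathbb E\big[M_\infty\big(X^2_{s\wedge\tau}-\lambda v_{12}(s\wedge\tau)\big)\big]=0.$$
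Since $M_\infty\le Ce^{-cT_1}$, the integrand is dominated by the integrable variable $C(1+\sup_ue^{-cu}|X^2_u|)$. Letting $s\to\infty$ gives
$$\lambda\,\mathbb E[M_\infty v_{12}(\tau)]=\mathbb E[M_\infty X^2_\tau].\tag{3}$$

Put $U_\lambda=e^{-\lambda^2v_1(T_1)/2}$. We claim that $P_a$ determines $\mathbb E[U_\lambda v_{12}(\tau)]$. In the two-sided case, $X^2_\tau=\mathbb E[g_2S_2\mid\mathcal F_{T_1}]$ and $M_\infty=U_\lambda(\cosh\lambda g_1+S_1\sinh\lambda g_1)$. Since $X$ and $-X$ have the same law, (3) becomes
$$\mathbb E[U_\lambda v_{12}(\tau)]=\frac{g_2\tanh(\lambda g_1)}{\lambda}\,\mathbb E[U_\lambda S_1S_2].$$
In the one-sided case, $M_\infty=e^{\lambda g_1}U_\lambda$. Optional stopping gives, for $\mu>0$,
$$\mathbb E\big[e^{-\mu^2(v_2(T_2)-v_2(\tau))/2}\mid\mathcal F_{T_1}\big]=e^{-\mu(g_2-X^2_\tau)}.$$
By monotone convergence,
$$\mathbb E[U_\lambda(g_2-X^2_\tau)]=\lim_{\mu\downarrow0}\mu^{-1}\mathbb E\big[U_\lambda\big(1-e^{-\mu^2(v_2(T_2)-v_2(\tau))/2}\big)\big].$$
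The right side is determined by $P_a$, so the claim again follows from (3).

Now suppose that $P_a=P_{\widetilde a}$, and let $\Delta=v_{12}-\widetilde v_{12}$. Uniqueness of Laplace transforms gives $\mathbb E[\Delta(\tau)\mathbf 1_A(T_1)]=0$ for bounded Borel sets $A$. The same holds for $T_2$.

Let $m(ds)=\Delta(s)\mathbb P(\tau\in ds)$. Let $\Pi(s,\cdot)$ be the conditional law of $T_1\vee T_2$ given $\tau=s$, which is carried by $[s,\infty)$. Adding the two identities gives $m=-m\Pi$ on bounded sets. Consequently, for every $u$,
$$|m|([0,u])\le\int_{[0,u]}\Pi(s,[0,u])\,|m|(ds).$$
This forces $\Pi(s,[0,u])=1$ for $|m|$-almost every $s\le u$. Taking all rational $u$, we see that $\Pi(s,\cdot)$ is the unit mass at $s$ for $|m|$-almost every $s$. Then $m\Pi=m$, so $m=0$.

The law of $\tau$ charges every interval $(s,u]$. Indeed, $\mathbb P(\tau>s)>0$ because a centred Gaussian measure charges every centred ball, and $\mathbb P(X^1_u>g_1\mid\mathcal F_s)>0$. The continuous function $\Delta$ therefore vanishes everywhere. Finally, dividing $X^j$ by $g_j$ changes neither the observations nor $\rho$, which proves the last assertion. □

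### 7.2. Nearly simultaneous hits

In this subsection and the next, Assumption 2 holds. Constants are uniform over $\mathcal A(\beta,L)$ and over $t$ in compact subsets of $(0,\infty)$.

Let $Y=g-X$. Then $\tau$ is the exit time of $Y$ from $\mathcal O=(0,\infty)^2$ in the one-sided case, and from $\mathcal O=(0,2g_1)\times(0,2g_2)$ in the two-sided case. Let $p(s,\cdot)$ be the density of $Y_s$ on $\{\tau>s\}$, taken continuous in $\mathcal O$ and zero outside.

For fixed $t$, we change coordinates by $a(t)^{-1/2}$ and a rotation. This changes lengths and densities by bounded factors. The quadrant becomes the wedge $\mathcal K=\{x:0<\varphi_x<\theta\}$, where $\varphi_x$ is the polar angle and $\theta=\arccos(-\rho(t))$. The covariance rate at time $t-\ell$ becomes $I+O(\ell^\beta)$. We put
$$\nu=\nu(t)=\pi/\theta>1,\qquad\text{so that}\qquad d(\rho(t))=1+\nu/2.$$
The function $\nu(\cdot)$ is bounded and $\beta$-Hölder.

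Call $u$ *caloric* if $\partial_\ell u=\frac12\Delta u$. The transition density of Brownian motion killed on $\partial\mathcal K$ is (Iyengar, 1985; Metzler, 2010)
$$k_\ell(x,y)=\frac2{\theta\ell}e^{-\frac{|x|^2+|y|^2}{2\ell}}\sum_{m\ge1}I_{m\nu}(z)\sin(m\nu\varphi_x)\sin(m\nu\varphi_y),\qquad z=\frac{|x||y|}\ell,\tag{4}$$
where $I_\mu$ is the modified Bessel function. Define
$$H(x)=|x|^\nu\sin(\nu\varphi_x),\qquad G(\ell,x)=\ell^{-1-\nu}H(x)e^{-|x|^2/2\ell},\qquad \kappa=\frac{2^{1-\nu}}{\theta\,\Gamma(1+\nu)}.$$
The function $G$ is caloric and vanishes on $\partial\mathcal K$.

Call $f$ *admissible* if it is continuous, invariant under the reflection $\varphi\mapsto\theta-\varphi$, and $0\le f(y)\le Ce^{-c|y|^2}$. For such $f$ and $h>0$, set
$$\kappa_f=\kappa\int_{\mathcal K}fH,\qquad w(\ell,x)=\int_{\mathcal K}k_\ell(x,y)f(y/\sqrt h)\,dy,\qquad \widetilde w=w-\kappa_fh^{1+\nu/2}G.$$

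**Lemma 1.** *We have*
$$k_\ell(x,y)\le C\ell^{-1}(1\wedge z)^\nu e^{-|x-y|^2/2\ell}.\tag{5}$$
*For $(\ell,x)$ in a compact subset of $(0,\infty)\times\mathcal K$ and $|y|$ small enough, we have*
$$k_\ell(x,y)\ge cH(y).\tag{6}$$
*For admissible $f$ and $j\in\{0,2\}$, we have*
$$|w|\le Ce^{-c|x|^2/h},\qquad |D^2w|\le C\ell^{-1}h^{1/2}|x|^{-1}e^{-c|x|^2/h}\qquad(\ell\le h),\tag{7}$$
$$|D^jG|\le C\ell^{-1-\nu}|x|^{\nu-j}e^{-c|x|^2/\ell}\qquad(\ell>0),\tag{8}$$
$$|D^j\widetilde w|\le Ch^{2+\nu/2}\ell^{-2-\nu}|x|^{\nu-j}e^{-c|x|^2/\ell}\qquad(\ell\ge h).\tag{9}$$

*Proof.* The power series of $I_\mu$ gives
$$I_\mu(z)\le\frac{(z/2)^\mu e^z}{\Gamma(1+\mu)},\qquad 0\le I_\mu(z)-\frac{(z/2)^\mu}{\Gamma(1+\mu)}\le\frac{(z/2)^{\mu+2}e^z}{\Gamma(1+\mu)}.$$
This proves (5) for $z\le1$. For $z>1$, use the free Gaussian kernel. Since $|\sin m\nu\varphi_y|\le m\sin\nu\varphi_y$, the terms $m\ge2$ in (4) total $O(z^{2\nu}\sin\nu\varphi_y)$ for $z\le1$. This proves (6).

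Suppose that $u$ is caloric and vanishes on $\partial\mathcal K$, and let $\varrho\le c(|x|\wedge\sqrt\ell)$. The disc of centre $x$ and radius $\varrho$ meets at most one side. Odd reflection and interior estimates give
$$|D^ju(\ell,x)|\le C_j\varrho^{-j}\sup\{|u(\ell',x')|:\ell-\varrho^2\le\ell'\le\ell,\ x'\in\mathcal K,\ |x'-x|\le\varrho\}.\tag{10}$$
This yields (8). For $\ell\le h$, (5) gives $|w|\le C(1\wedge|x|\ell^{-1/2})e^{-c|x|^2/h}$, and (7) follows from (10).

By the symmetry of $f$, we may replace $k_\ell$ in the definition of $w$ by its average $k_\ell^{\rm s}$ over the reflection in $y$. This removes the even terms of (4). Since $3\nu>\nu+2$ and $z^\mu\le\Gamma(1+\mu)e^z$, we have $\sum_{m\ge3}I_{m\nu}(z)\le Cz^{\nu+2}e^{2z}$. We deduce
$$|k^{\rm s}_\ell(x,y)-\kappa G(\ell,x)H(y)|\le C\ell^{-2-\nu}|x|^\nu|y|^{\nu+2}\Big(e^{-|x|^2/4\ell}+e^{-(|x|-|y|)^2/2\ell}\Big).$$
For $|y|^2\le\ell$, this follows from the Bessel bounds, from $z\le|x|/\sqrt\ell$ and from $1-e^{-|y|^2/2\ell}\le|y|^2/\ell$. For $|y|^2>\ell$, bound the two terms on the left separately, using (5). Integration against $f(y/\sqrt h)$ gives (9) for $j=0$ and $\ell\ge h/2$. Then (10) gives the case $j=2$. □

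We now freeze the coefficients at time $t$. For a function $u$, write
$$[u](\ell)=\int u(\ell,x)\,p(t-\ell,x)\,dx.$$

**Lemma 2.** *We have $p(t,y)\le C|y|^{\nu(t)}$. Moreover, there is $A\in[0,C]$ such that, for admissible $f$ and $0<h\le1\wedge(t/2)$,*
$$[G](h)=A+O(h^\beta),\qquad \int f(y/\sqrt h)\,p(t,y)\,dy=h^{1+\nu/2}\big(\kappa_fA+O(h^\beta)\big).$$

*Proof.* Let $u$ be one of $w,G,\widetilde w$. Itô's formula for $u(t-s,Y_s)$, stopped at $\tau$, gives for $0<\ell_1<\ell_2\le t/2$
$$|[u](\ell_1)-[u](\ell_2)|\le C\int_{\ell_1}^{\ell_2}\!\ell^\beta\!\int|D^2u(\ell,x)|\,p(t-\ell,x)\,dx\,d\ell+\sup_{\ell_1\le\ell\le\ell_2,\ |x|\ge c_0}|u(\ell,x)|.\tag{11}$$
The last term accounts for exits through the two far sides of the rectangle, which lie at distance at least $c_0>0$ from the vertex. Since $u$ is bounded on this time interval, localization is justified whenever the double integral is finite. Also, $[w](0+)=\int f(y/\sqrt h)p(t,y)dy$ by bounded convergence.

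Put $\gamma_k(s)=(k\beta)\wedge\nu(s)$. We prove by induction on $k$ that
$$p(s,y)\le C|y|^{\gamma_k(s)}\qquad\text{locally uniformly in }s>0.\tag{12}$$
For $k=0$, compare with the free Gaussian density. Assume (12) for some $k$, and write $\gamma=\gamma_k(t)$ and $\gamma'=\gamma_{k+1}(t)$.

For $0<\ell\le\lambda\le t/2$, we have $|\gamma_k(t-\ell)-\gamma|\le C\lambda^\beta$, and $\lambda^\beta|\log\lambda|$ is bounded. Therefore, for $-1\le\alpha\le C$,
$$\int|x|^\alpha e^{-c|x|^2/\lambda}p(t-\ell,x)\,dx\le C\lambda^{1+(\alpha+\gamma)/2}.$$
Insert this and (7)–(9) into (11). We obtain
$$|[w](0+)-[w](h)|\le Ch^{1+\gamma/2}\int_0^h\ell^{\beta-1}d\ell+Ce^{-c/h}\le Ch^{1+\gamma/2+\beta},$$
$$|[\widetilde w](h)|\le Ch^{2+\nu/2}\Big(1+\int_h^{t/2}\ell^{\beta-2-(\nu-\gamma)/2}d\ell\Big)\le Ch^{1+\gamma/2+\beta},$$
$$|[G](\ell_1)-[G](\ell_2)|\le C\int_{\ell_1}^{\ell_2}\ell^{\beta-1-(\nu-\gamma)/2}d\ell+Ce^{-c/\ell_2}.\tag{13}$$
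The second line uses $\beta<1$. The first two lines give
$$\int f(y/\sqrt h)\,p(t,y)\,dy=\kappa_fh^{1+\nu/2}[G](h)+O(h^{1+\gamma/2+\beta}).\tag{14}$$
Since $\gamma'\le\nu$ and $\gamma'-\gamma\le\beta$, (13) implies
$$h^{(\nu-\gamma')/2}[G](h)\le C+C\int_0^{t/2}\ell^{\beta-1-(\gamma'-\gamma)/2}d\ell\le C.$$
Hence the left side of (14) is at most $Ch^{1+\gamma'/2}$.

Apply this bound at time $t-h$, with a radial Gaussian $f$ and $h=|y|^2$ small. The Markov property gives
$$p(t,y)\le\frac Ch\int e^{-c|x|^2/h}p(t-h,x)\,dx\le Ch^{\gamma_{k+1}(t-h)/2}\le C|y|^{\gamma_{k+1}(t)}.$$
For $|y|$ bounded away from zero, the same bound holds because $p$ is bounded. This completes the induction.

After a bounded number of steps, $\gamma_k=\nu$. Then (13) shows that $A=[G](0+)$ exists and that $[G](h)=A+O(h^\beta)$. Equation (14) gives the last assertion. □

**Lemma 3.** *We have $A\ge c$.*

*Proof.* Let $\mathcal U$ be the open disc of radius $\frac12\sin(\theta/2)$ centred at the unit vector bisecting $\mathcal K$. For a Brownian motion started in $\overline{\mathcal U}$, consider the event that it stays in $\mathcal K$ up to time $1-\lambda$ and is then in $\sqrt\lambda\,\mathcal U$. By (6), its probability is at least $c\lambda^{1+\nu/2}$ for small $\lambda$.

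Fix $\lambda$ so small that this exceeds $3q$, where $q=\lambda^{1+(\nu+\beta)/2}$. Then fix $K$ so large that the probability remains above $2q$ when the path must also stay in $\{|x|<K\}$.

This event is open, jointly in the path and in $\theta$. The starting point and $\theta$ range over a compact set. By the portmanteau theorem, the probability is therefore at least $q$ for every Gaussian martingale whose covariance rate is uniformly close enough to $I$.

Fix a small $\ell_0\le t/2$ with $K\sqrt{\ell_0}<c_0$, and put $\ell_j=\lambda^j\ell_0$. Scaling and the Markov property give
$$\pi_j:=\mathbb P\big(Y_{t-\ell_j}\in\sqrt{\ell_j}\,\mathcal U,\ \tau>t-\ell_j\big)\ge\pi_0q^j.$$
The probability $\pi_0$ is positive by the support theorem, and it is lower semicontinuous in $a$. The restrictions of $\mathcal A(\beta,L)$ to $[0,t]$ form a compact set, so $\pi_0\ge c$.

Since $G(\ell,\cdot)\ge c\ell^{-1-\nu/2}$ on $\sqrt\ell\,\mathcal U$, we obtain $[G](\ell_j)\ge c\ell_j^{\beta/2}$. By Lemma 2, $A\ge c\ell_j^{\beta/2}-C\ell_j^\beta$. A fixed large $j$ gives the result. □

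*Proof of Theorem 2.* In the two-sided case, changing the sign of $X^2$ reduces $\varepsilon=-1$ to $\varepsilon=1$. The symmetry $X\mapsto-X$ then shows that it suffices to study the event $\{R\le h,\ S_1=S_2=1\}$.

In the original coordinates, let $M_j=\max_{t\le s\le t+h}(X^j_s-X^j_t)$. Our event agrees with $\{\tau>t,\ Y^1_t\le M_1,\ Y^2_t\le M_2\}$ unless some $X^j$ oscillates by at least $2g_j$ during $[t,t+h]$. Since $M$ is independent of $\mathcal F_t$, its probability is
$$\mathbb E\int_{[0,M_1]\times[0,M_2]}p(t,y)\,dy+O(e^{-c/h}).$$

Define $M'$ in the same way from $a(t)^{1/2}(W_s-W_t)$. Doob's inequality gives $\|M-M'\|_{L^2}\le Ch^{1/2+\beta}$. Since $p(t,y)\le C|y|^\nu$, replacing $M$ by $M'$ costs at most
$$C\,\mathbb E\big[|M-M'|(|M|+|M'|)^{1+\nu}\big]\le Ch^{1+\nu/2+\beta}.$$

What remains is $\int f(y/\sqrt h)p(t,y)dy$, where $f(y)=\mathbb P(M'_1\ge\sqrt h\,y_1,\ M_2'\ge\sqrt h\,y_2)$ does not depend on $h$. The function $f$ is continuous, has Gaussian decay and satisfies $c\le\kappa_f\le C$.

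It is also invariant under exchanging $y_1/\sigma_1(t)$ and $y_2/\sigma_2(t)$. This exchange preserves the form $y\cdot a(t)^{-1}y$ and swaps the sides of the quadrant, so it is the reflection of $\mathcal K$. Thus $f$ is admissible, and Lemmas 2 and 3 complete the proof. □

### 7.3. The estimator

*Proof of Theorem 3.* Let $q(h)=\mathbb P(R\le h,S_1S_2=\varepsilon)$ and $d=d(\varepsilon\rho(t))$. For $1\le k\le4$, Theorem 2 gives
$$\mathbb E\big[\log^k(h/R);\,R\le h,S_1S_2=\varepsilon\big]=\int_0^\infty ku^{k-1}q(he^{-u})\,du=\frac{k!}{d^k}c_\varepsilon h^d+O(h^{d+\beta}).$$
Hence $Z_i=Z_i(\varepsilon,h)=(\log(h/R_i)-1/d)\mathbf 1_{\{R_i\le h,E_i=\varepsilon\}}$ satisfies
$$\mathbb EZ_i=O(h^{d+\beta}),\qquad \mathbb EZ_i^2=d^{-2}c_\varepsilon h^d+O(h^{d+\beta}),\qquad \mathbb EZ_i^4=O(h^d).\tag{15}$$

(i) By Chebyshev's inequality, $N_\varepsilon(h)/(nc_\varepsilon h^d)\to1$ in probability. By (15) and Lyapunov's theorem, $(nc_\varepsilon h^d)^{-1/2}\sum_iZ_i$ converges in law to $\mathcal N(0,d^{-2})$. So does $\sqrt{N_\varepsilon(h)}(\widehat\xi_\varepsilon(h)-1/d)$. A direct calculation gives $\psi'(1/d)/d=\Sigma(\varepsilon\rho(t))>0$. The delta method and Slutsky's lemma give both limits.

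(ii) Since $|\widehat\rho-\rho(t)|\le2$, we may assume that $n$ is large. Put $d^*=d(\rho^*)$ and $h_*=n^{-1/(2\beta+d^*)}$. For a large constant $K$, let $h_-$ be the largest dyadic bandwidth below $h_*/K$, and $h_+$ the smallest above $Kh_*$.

By Theorem 2, $\mathbb EN_\varepsilon(h_-)\le h_-^{-2\beta}/2$ for every $\varepsilon$, while $\mathbb EN_\varepsilon(h_+)\ge2h_+^{-2\beta}$ for some $\varepsilon$. Condition (2) is monotone in $h$. Chebyshev's inequality therefore gives $h_-<\widehat h\le h_+$ outside an event of probability $O(h_*^{2\beta})$.

Off this exceptional event, (2) and the Lipschitz property of $\psi$ give
$$(\widehat\rho-\rho(t))^2\le C\sum_{\varepsilon\in\mathcal E}\ \sum_{h_-<h\le h_+}h^{4\beta}\Big(\sum_iZ_i(\varepsilon,h)\Big)^2,$$
where $h$ is dyadic. There are boundedly many terms. By (15), each has expectation at most
$$Ch_*^{4\beta}\big(nh_*^{d^*}+n^2h_*^{2d^*+2\beta}\big)\le Ch_*^{2\beta}.\qquad\square$$

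### 7.4. The lower bound

From now on $p$ is the killed density under $a_0$, in the original coordinates, and $\bar p$ is the corresponding free Gaussian density. Time ranges over $[t/2,3t/2]$. For $y\in\mathcal O$, set
$$\delta=1\wedge\operatorname{dist}(y,\partial\mathcal O),\qquad r=1\wedge\operatorname{dist}(y,\text{corners of }\mathcal O),\qquad\langle y\rangle=1+|y|.$$
Let $\nu$ now denote the exponent $\pi/\arccos(\mp\rho_0)$ of a corner nearest to $y$. The smallest corner exponent is $\nu_0=2(d(\rho_0)-1)$.

**Lemma 4.** *We have $c\,\delta r^{\nu-1}\bar p\le p\le C\langle y\rangle\delta r^{\nu-1}\bar p$. Moreover, $|D^kp|\le C\langle y\rangle^kr^{\nu-k}\bar p$ for $0\le k\le3$.*

*Proof.* Compare $\mathcal O$ with the quadrant at the nearest corner. By (5), $p\le Cr^\nu\bar p$. On a parabolic cylinder of radius $cr/\langle y\rangle$, the function $r^\nu\bar p$ varies by a bounded factor. Thus the argument for (10) gives the derivative bounds.

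If $\delta\le cr/\langle y\rangle$, the upper bound for $p$ follows from the mean value theorem, since $p$ vanishes on the boundary. Otherwise it follows from $p\le Cr^\nu\bar p$.

In the one-sided case, $p/\bar p$ is the probability that a Brownian bridge from $g$ to $y$ stays in the quadrant. It is nondecreasing in each coordinate of $y$. By (6), it is at least $c\delta r^{\nu-1}$ near the corner. Comparing $y$ with $(y_1\wedge c,y_2\wedge c)$ extends this bound to the whole quadrant.

In the two-sided case we use the boundary Harnack principle (Fabes, Garofalo and Salsa, 1986). If two positive caloric functions in a Lipschitz cylinder vanish continuously on a relatively open part of its lateral boundary, their ratio is bounded near each point of that part. Near each boundary point, $p$ is thus comparable to the killed density in the quadrant of a nearest corner. Compactness and interior positivity give the lower bound. □

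Put $\omega_j=y_j$ in the one-sided case and $\omega_j=y_j(2g_j-y_j)$ in the two-sided case. Define
$$\chi=\frac{\omega_2^2}{\omega_1^2+\omega_2^2},\qquad V=\big(\partial_2(\chi p),\ \partial_1((1-\chi)p)\big).$$
Then $\operatorname{div}V=\partial_1\partial_2p$. The role of $\chi$ is to make $V$ vanish on the sides of $\mathcal O$.

**Lemma 5.** *We have*
$$|V|\le C\langle y\rangle^2\frac pr,\qquad |DV|\le C\langle y\rangle^2\frac p{r\delta},\qquad |D^2V|+|\partial_sV|\le C\langle y\rangle^3\frac p{r\delta^2}.$$

*Proof.* We have $|D^k\chi|\le Cr^{-k}$. By Lemma 4, $|D^kV|\le C\langle y\rangle^{k+1}r^{\nu-1-k}\bar p$ for $k\le2$. The forward equation for $p$ shows that $\partial_sV$ obeys the same bound as $D^2V$. The last two assertions follow from the lower bound for $p$ and from $\delta\le r$.

On $\{\omega_1=0\}$, the component $V_1$ is a tangential derivative of a function which vanishes there. On $\{\omega_2=0\}$, both $\chi$ and $p$ vanish. So $V_1=0$ on all open sides, and likewise $V_2=0$. Distinguishing $\delta\le cr/\langle y\rangle$ from its complement as before, we get $|V|\le C\langle y\rangle^2\delta r^{\nu-2}\bar p$. This gives the first assertion. □

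The next proof bounds the entropy by the cost of a drift which imitates the change of correlation. This duality is familiar from Dawson and Gärtner (1987). The gain here comes from $\int b=0$, which concentrates the cost in a boundary layer of width $\sqrt h$.

*Proof of Proposition 1.* Let $\mathcal L_0$ and $\mathcal L_1=\mathcal L_0+b(s)\partial_1\partial_2$ be the two generators, with expectations $\mathbb E_0$ and $\mathbb E_1$. We take $h<t/2$ and put $\zeta=\tau\wedge2t$.

*Step 1: duality.* The two dynamics agree after time $2t$. After $\tau$, only one coordinate matters, and it is a standard Brownian motion in both models. The observation is therefore obtained from $(\zeta,Y_\zeta)$ by the same Markov kernel in both models. Data processing and the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3) give
$$\mathrm{KL}(P_{a_0}\|P_{a_1})\le\sup_{\Phi}\big\{\mathbb E_0\Phi(\zeta,Y_\zeta)-\log\mathbb E_1e^{\Phi(\zeta,Y_\zeta)}\big\}.\tag{16}$$
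The supremum is over bounded continuous $\Phi$. By bounded approximation, it suffices to take $\Phi\in C_c^\infty(\mathbb R^3)$.

Fix such a $\Phi$. Let $u(s,y)$ be the expectation of $e^{\Phi(\zeta,Y_\zeta)}$ under $a_1$, starting from $y$ at time $s$. This function is continuous and lies between two positive constants. It solves $\partial_su+\mathcal L_1u=0$ with boundary values $e^\Phi$. Thus $z=\log u$ satisfies
$$\partial_sz+\mathcal L_1z=-\Theta,\qquad\Theta=\tfrac12\nabla z\cdot a_1\nabla z\ge c|\nabla z|^2.\tag{17}$$
Interior and flat-boundary Schauder estimates at scale $r$ give $|D^kz|=O(r^{-k})$ for $k=1,2$ and $s\le t+h$. The constants here depend on $\Phi$ and $b$. They serve only to justify the integrations below.

Under $a_0$, the process $u(s\wedge\tau,Y_{s\wedge\tau})$ is a martingale on $[0,t-h]$ and on $[t+h,2t]$. Its logarithm is a supermartingale on these intervals. On $[t-h,t+h]$ we apply Itô's formula, noting that $pr^{-2}$ is integrable. The expression in braces in (16) is thus at most
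$$\mathcal I=\iint p\,(\partial_sz+\mathcal L_0z)=-\iint p\,(b\,\partial_1\partial_2z+\Theta)=\iint(bV\cdot\nabla z-p\Theta).$$
Double integrals are over $(t-h,t+h)\times\mathcal O$. For the last equality, integrate $\chi p$ by parts in $y_2$ and $(1-\chi)p$ in $y_1$. The sides contribute nothing because $p=0$ there. An arc of radius $\varrho$ around a corner contributes $O(\varrho^\nu)$, and $p$ has Gaussian decay at infinity.

*Step 2: cancellation away from the boundary.* Let $B(s)=\int_0^sb$. Then $B(t\pm h)=0$ and $|B|\le h\|b\|_\infty$. Choose $\eta\in C_c^\infty(\mathcal O)$ with $0\le\eta\le1$ and $|D^k\eta|\le C\delta^{-k}$ for $k\le2$, such that
$$\eta=1\text{ on }\{\delta\ge2\sqrt h,\ |y|\le h^{-1/4}\},\qquad \operatorname{supp}\eta\subset\{\delta\ge\sqrt h,\ |y|\le2h^{-1/4}\}.$$
Put $m=\operatorname{div}(\eta V)$. Integrating by parts in space and time and using (17), we get
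$$\begin{aligned}\iint b\,\eta V\cdot\nabla z&=-\iint B'mz=\iint B\,(z\,\partial_sm+m\,\partial_sz)\\&=\iint B\,\big(z(\partial_s-\mathcal L_1)m-m\Theta\big)\\&=-\iint B\,\big((\partial_s-\mathcal L_1)(\eta V)\cdot\nabla z+m\Theta\big).\end{aligned}$$
Therefore
$$\mathcal I=\iint\big(J\cdot\nabla z-(p+Bm)\Theta\big),\qquad J=b(1-\eta)V-B(\partial_s-\mathcal L_1)(\eta V).$$

On the support of $\eta$, both $\langle y\rangle^2/r$ and $1/\delta$ are at most $Ch^{-1/2}$. Lemma 5 then gives $|Bm|\le C\|b\|_\infty p\le p/2$ when $\|b\|_\infty$ is small. Maximizing pointwise over $\nabla z$, we obtain a bound which does not involve $\Phi$:
$$\mathrm{KL}(P_{a_0}\|P_{a_1})\le C\iint\frac{|J|^2}p.\tag{18}$$

*Step 3: the cost of the boundary layer.* By Lemma 5,
$$|J|\le C\|b\|_\infty\langle y\rangle^3\,\frac pr\Big(\big(1\wedge h\delta^{-2}\big)+\mathbf 1_{\{|y|>h^{-1/4}\}}\Big).$$
The upper bound for $p$ in Lemma 4 now gives
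$$\int_{\mathcal O}\frac{|J|^2}p\,dy\le C\|b\|_\infty^2\Big(\int_{\mathcal O}\langle y\rangle^7\bar p\;r^{\nu-3}\delta\,\big(1\wedge h^2\delta^{-4}\big)\,dy+e^{-c/\sqrt h}\Big).$$
We have $\int_0^r\delta(1\wedge h^2\delta^{-4})\,d\delta\le r^2\wedge h$. The region away from the corners therefore contributes $O(h)$, by the Gaussian decay of $\bar p$. Near a corner, $dy\le C\,d\delta\,dr$ on each side of the bisector. Integrating over the time interval of length $2h$, we deduce from (18) that
$$\mathrm{KL}(P_{a_0}\|P_{a_1})\le C\|b\|_\infty^2\,h\Big(h+\int_0^1r^{\nu_0-3}(r^2\wedge h)\,dr\Big).$$
The last integral is $O(h^{\nu_0/2})$ if $\nu_0<2$, $O(h\log(1/h))$ if $\nu_0=2$, and $O(h)$ if $\nu_0>2$. These are the cases $\rho_0>0$, $\rho_0=0$ and $\rho_0<0$. □

*Proof of Theorem 4.* The upper bounds follow from Theorem 3(ii), since $d(\rho^*)\le d(\rho_0)$.

For the lower bounds, fix $b_0\in C_c^\infty(-1,1)$ with $\int b_0=0$ and $b_0(0)=1$. Let $b(s)=c_1h^\beta b_0((s-t)/h)$. The eigenvalues $1\pm\rho_0$ of $a_0$ lie strictly between $1/L$ and $L$. For a small fixed $c_1>0$ and small $h$, both $a_0$ and $a_1$ therefore belong to $\mathcal A(\beta,L)$ and satisfy $\rho^*\ge\rho_0$. They have unit variances, and their correlations at $t$ differ by $c_1h^\beta$.

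Choose
$$h=\begin{cases}n^{-1/(2\beta+d(\rho_0))},&\rho_0>0,\\ (n\log n)^{-1/(2\beta+2)},&\rho_0=0,\\ n^{-1/(2\beta+2)},&\rho_0<0.\end{cases}$$
By Proposition 1, $\mathrm{KL}(P_{a_0}^{\otimes n}\|P_{a_1}^{\otimes n})\le Cnh^{2\beta}\Psi(h)\le C$. Every test between these two laws then has an error probability of at least $e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Hence every estimator misses $\rho(t)$ by at least $c_1h^\beta/2$ with at least that probability, under $a_0$ or under $a_1$. This gives $\mathcal R_n\ge ch^{2\beta}$, which is the stated bound in each case. □
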